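# Time to Nash equilibrium in forward-looking evolutionary game dynamics with an exploration budget

Claude

*Autonomous unpublished manuscript*

***Abstract***

In Yoshioka's forward-looking evolutionary game dynamics, agents compare actions through a static Hamilton–Jacobi–Bellman equation and spend an exploration budget $\varepsilon$ per unit time. We study when and how fast the replicator protocol, the BNN protocol and their mixtures reach Nash equilibria from fully supported states, at every discount rate. With finitely many actions and an analytic potential, they converge to a Nash equilibrium, and the unregularized replicator protocol arrives in finite time. Its worst-case arrival time over symmetric $n\times n$ matrix games is $2^{\Theta(n)}/\sqrt\varepsilon$, uniformly in the discount rate. Under a suitable regularization of polynomial size in $\gamma$, it brings the average gain from deviation down to $\gamma$ within time $O(\gamma^{-2})$ in every potential game with utilities in $[0,1]$, while its myopic version can need time exponential in $\gamma^{-1/3}$. For continuous actions, analytic aggregative potentials and nondegenerate initial states, we characterize finite-time arrival. Finally, with finitely many actions and no regularization, the replicator protocol is the only one in this family that keeps every regular evolutionarily stable state attracting for every reference measure.

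# 1. Introduction

## 1.1 Study background

Evolutionary game dynamics (EGDs) explain how a population can find an equilibrium through repeated revision of individual actions. Two classical results support this explanation. Standard EGDs increase the potential of a potential game [4,15], and replicator orbits converge when the payoff matrix is symmetric [11]. In general games, a regular evolutionarily stable state (ESS) attracts nearby replicator orbits [17]. The agents in these results are myopic, and revision costs them nothing.

Yoshioka [18] removed both restrictions. His agents compare values obtained from a static Hamilton–Jacobi–Bellman (HJB) equation with discount rate $\delta$, and a Lagrangian multiplier $\eta$ adjusts their revision rates to an exploration budget. He proved well-posedness for large $\delta$, using a regularization of strength $\chi>0$ for the replicator and Brown–von Neumann–Nash (BNN) protocols. His computations for a common-pool resource game broke down at $\chi=0$ as $\eta$ approached zero. He asked whether $\eta$ vanishes in finite time and how this depends on $\chi$, and he proposed comparing protocols at equal cost.

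Convergence results for related models are limited. Mouzouni [12] treated quasi-stationary mean field games with a quadratic Hamiltonian near equilibrium, and Neumann [13] treated a finite-state adjustment process under structural conditions. Neither model has a budget.

Myopic dynamics are better understood. In a potential game the replicator equation is a gradient flow for the Fisher–Rao metric [16]. Bounded analytic gradient flows have finite length [10], as do flows that make a uniformly acute angle with the gradient [1]. Normalizing the speed can then give finite-time convergence [5]. D'Acunto and Kurdyka [6] bounded the length of polynomial gradient flows in a ball independently of the coefficients. On the other hand, fictitious play and follow-the-regularized-leader can be exponentially slow in potential games [2,14].

Foresight is not a small perturbation of this theory. The budget keeps revision rates from vanishing near equilibrium, so the nonlinear term of the HJB equation matters at every scale. Near the boundary of the simplex, the velocity can be almost orthogonal to the Fisher–Rao gradient.

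## 1.2 Aim and contribution

Our aim is to determine how much exploration forward-looking agents need to reach equilibrium. All results hold for every discount rate and for fully supported initial states.

First, we treat finitely many actions and an analytic potential (**Theorems 1 and 2**). Every orbit has finite Fisher–Rao length and converges to a Nash equilibrium. The unregularized replicator protocol therefore arrives in finite time. For polynomial potentials it meets a deadline that is independent of the coefficients, the initial state and $\delta$. For quadratic potentials this deadline is optimal up to the constant in the exponent.

Second, we show that foresight can give an exponential acceleration (**Theorem 3**). Under weak enough regularization, the replicator protocol visits an approximate equilibrium of any potential game with utilities in $[0,1]$ in polynomial time. With the same budget and a regularization of polynomial size, myopic agents can need exponential time.

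Third, for continuous actions, analytic aggregative potentials and nondegenerate initial states, we characterize when $\eta$ vanishes in finite time (**Theorem 4**). This answers Yoshioka's question for both potential games in [18].

Fourth, we consider finite games without a potential at $\chi=0$ (**Theorem 5**). The replicator protocol reaches every regular ESS in finite time from nearby states. Any positive weight on the BNN protocol can make such a state repelling, for a suitable reference measure.

## 1.3 Structure of this paper

**Section 2** sets up the model. **Section 3** states the results and outlines the arguments. **Section 4** applies them to the examples of [18], and **Section 5** concludes. All proofs are in the **Appendix**.

# 2. Evolutionary game dynamics

## 2.1 The model

The action space $\Omega$ is a compact metric space, possibly finite. The set $\mathcal P$ of probability measures on $\Omega$ carries the total variation norm. We write $a_\pm=\max\{\pm a,0\}$ and $\operatorname{osc}g=\max g-\min g$, and $\operatorname{sd}_\lambda g$ is the standard deviation of $g$ under $\lambda$.

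The parameters are $\delta,\varepsilon>0$, $\chi,\xi\ge0$, $w\in[0,1]$ and a reference measure $\kappa\in\mathcal P$. Given $\mu\in\mathcal P$, set $\lambda=w\kappa+(1-w)\mu$. The value function $\Phi$ and the multiplier $\eta>0$ solve

$$\Phi(x)=U(x,\mu)+\frac1{2\delta\eta}\int(\Phi(z)-\Phi(x))_+^2\,\lambda(\mathrm dz),\tag{1}$$

$$\frac1{2\eta^2}\iint(\Phi(z)-\Phi(x))_+^2\,\lambda(\mathrm dz)\lambda(\mathrm dx)+\frac{\chi}{\eta^{2+\xi}}=\varepsilon.\tag{2}$$

With $v=\eta^{-1}\left(\Phi-\int\Phi\,\mathrm d\lambda\right)$, the population evolves by

$$\int g\,\mathrm d\dot\mu=\iint(v(z)-v(x))_+\,(g(z)-g(x))\,\lambda(\mathrm dz)\mu(\mathrm dx),\qquad g\in C(\Omega).\tag{3}$$

This is the system (26)–(29) of [18], with $\chi=0$ now allowed. The case $w=0$ is the replicator protocol, for which $\dot\mu=v\mu$. The case $w=1$ is called the BNN protocol in [18]; its myopic version is a time change of a weighted Smith dynamic. The *myopic* model, written $\delta=\infty$, replaces (1) by $\Phi=U$.

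We use the abbreviations

$$h(x)=\tfrac12\int(v(z)-v(x))_+^2\lambda(\mathrm dz),\qquad \sigma^2=\int v^2\,\mathrm d\lambda=2\int h\,\mathrm d\lambda,\qquad \bar U=\int U\,\mathrm d\lambda .$$

Then $\Phi=U+\eta h/\delta$, and (1)–(2) give

$$\frac{U-\bar U}{\eta}=v-\frac{h-\sigma^2/2}{\delta},\qquad \frac{\sigma^2}2+\frac\chi{\eta^{2+\xi}}=\varepsilon.\tag{4}$$

Hence $\sigma^2\le2\varepsilon$ and $\eta\ge\underline\eta:=(\chi/\varepsilon)^{1/(2+\xi)}$. The share of the budget actually spent on exploration is $E_t=\sigma_t^2/(2\varepsilon)$.

A state $\mu$ is *admissible* if $\chi>0$ or $U(\cdot,\mu)$ is not constant on the support of $\lambda$. The following assumption holds throughout.

***Assumption 1***

*The map $\mu\mapsto U(\cdot,\mu)$ is Lipschitz from $\mathcal P$ to $C(\Omega)$. The measures $\kappa$ and $\mu_0$ have full support, and $\mu_0$ is admissible.*

## 2.2 Potential games and measures of progress

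A state $\mu$ is a *Nash equilibrium* if $U(\cdot,\mu)$ is maximal on the support of $\mu$. A function $f$ is a *potential* if $\frac{\mathrm d}{\mathrm dt}f(\mu_t)=\int U(\cdot,\mu_t)\,\mathrm d\dot\mu_t$ along every $C^1$ curve in $\mathcal P$.

The game has an *analytic potential with $r$ aggregates* if, up to a term independent of $x$,

$$U(x,\mu)=\nabla F(m)\cdot\phi(x),\qquad m=\int\phi\,\mathrm d\mu.\tag{5}$$

Here $\phi:\Omega\to\mathbb R^r$ is continuous, and $F$ is real analytic near the convex hull $K$ of $\phi(\Omega)$. Then $f(\mu)=F(m)$. With $n$ actions, the choice $r=n$ covers every analytic potential, including those of all symmetric matrix games.

For $\Omega=\{1,\dots,n\}$, the *length* of a path is its Fisher–Rao length

$$\mathcal L=\int\Big(\sum_i\dot\mu_i^2/\mu_i\Big)^{1/2}\mathrm dt .$$

The integrand is at least $\sum_i|\dot\mu_i|$, and it equals $\sigma$ when $w=0$.

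We measure the failure of equilibrium by the average gain from deviation,

$$\Gamma(\mu)=\int\Big(U(x,\mu)-\int U(\cdot,\mu)\,\mathrm d\mu\Big)_+\mu_0(\mathrm dx).$$

It vanishes exactly at Nash equilibria. If $\mu_0$ is uniform on $n$ actions, no deviation gains more than $n\Gamma(\mu)$ over the population mean.

# 3. Mathematical analysis

## 3.1 Preparation

***Lemma 1***

*For admissible $\mu$, the system (1)–(2) has a unique solution $(\eta,\Phi)\in(0,\infty)\times C(\Omega)$, which is a $C^1$ function of $(U(\cdot,\mu),\lambda)$. It satisfies $\Phi\le\max U$,*

$$\eta\,(v(z)-v(x))\le U(z)-U(x)\le\eta\Big(1+\frac{\operatorname{osc}v}\delta\Big)(v(z)-v(x))\quad\text{if }v(z)\ge v(x),\tag{6}$$

$$\eta\sigma\le\operatorname{sd}_\lambda U,\qquad\int|U-\bar U|\,\mathrm d\lambda\le\eta\,(\sigma+\sigma^2/\delta).\tag{7}$$

*The EGD (3) has a unique maximal solution $(\mu_t)_{0\le t<T}$ through admissible states, and each $\mu_t$ has full support. If $\chi>0$, then $T=\infty$. If $T<\infty$ and $\mu_t$ converges as $t\uparrow T$, then the limit is not admissible and $\eta_t\to0$.*

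By (3) and (6), a potential never decreases along the EGD. For $w=0$ they give

$$\dot f=\int Uv\,\mathrm d\mu\ \ge\ \eta\sigma^2 .\tag{8}$$

## 3.2 Exact equilibria with finitely many actions

***Theorem 1***

*Let a game with $n\ge2$ actions have an analytic potential with $r$ aggregates. Put $c_0=5/2$, and $c_w=(w\min_i\kappa_i)^{-2}$ for $w>0$.*

*(i) The orbit has length $\mathcal L\le c_wL$, where $L<\infty$ depends only on $F$ and $\phi$. As $t\uparrow T$, it converges to a Nash equilibrium $\mu^*$.*

*(ii) If $F$ is a polynomial of degree at most $k$, where $k\ge1$, then one may take*

$$L=65\,p\sqrt n\,\binom np(8k)^{p+1},\qquad p=\min\{n,r+1\}.$$

*(iii) If $w=0$, then $\int_0^TE_t\,\mathrm dt\le\mathcal L/\sqrt{2\varepsilon}$ for every $\chi\ge0$. If also $\chi=0$, then $T=\mathcal L/\sqrt{2\varepsilon}<\infty$.*

*(iv) If $w>0$ and $\chi=0$, then $T<\infty$ if and only if $\mu^*$ has full support.*

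The proof replaces the missing angle condition by an inequality that is uniform in $\delta$. It measures utility differences in $L^{3/2}(\mu)$ rather than $L^2(\mu)$, and it controls only the shrinking actions. The substitution $\mu_i=x_i^4$ then brings the problem within reach of the talweg method of [6].

The next result bounds the length of every path on which the potential does not decrease.

***Theorem 2***

*For all integers $d\ge1$ and $q\ge2$, there is a symmetric matrix game with $d(q+1)$ actions, a quadratic potential with $4d$ aggregates, and a unique Nash equilibrium, with the following property. From a nonempty open set of initial states, every $C^1$ path that converges to the equilibrium without decreasing the potential has length at least $q^d/d$.*

The construction composes zigzag maps by quadratic penalties, in the spirit of Nesterov's Chebyshev–Rosenbrock function [9]. A related bound for the active-set method in quadratic programming is given in [3].

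Duplicating actions does not change the replicator dynamic of their total masses. Thus, for $w=\chi=0$ and every $\delta$, Theorems 1 and 2 determine the supremum of $\sqrt\varepsilon\,T$ over games and initial states as follows:

- It is $2^{\Theta(n)}$ for symmetric $n\times n$ matrix games (take $q=4$).
- It is $(n/r)^{\Theta(r)}$ for quadratic potentials with $4\le r\le n/2$ aggregates (take $d=\lfloor r/4\rfloor$ and $q=\lfloor n/d\rfloor-1$).

The implied constants are absolute.

## 3.3 Approximate equilibria and the benefit of foresight

***Theorem 3***

*Let $w=0$. For $\gamma>0$, put*

$$t_\gamma=\frac{2\delta}{\varepsilon\gamma^2}+\frac2{\delta\gamma}.$$

*(i) Consider any potential game on $\Omega$ with $0\le U\le1$. If $\underline\eta\le1/(2\varepsilon t_\gamma)$, which includes $\chi=0$, then*

$$\inf_{0\le t<\min\{T,t_\gamma\}}\Gamma(\mu_t)\le\gamma .$$

*(ii) For every even $n\ge132$, there is a symmetric $n\times n$ matrix game with entries in $[0,1]$ in which the myopic model, with $\chi>0$ and uniform $\mu_0$, satisfies*

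$$\Gamma(\mu_t)>(20n)^{-3}\qquad\text{for all }t\le\underline\eta\,(17/16)^{n/2-2}.$$

To compare the two parts, fix $\delta$ and $\varepsilon$, and take $\gamma=(20n)^{-3}$ and $\underline\eta=1/(2\varepsilon t_\gamma)$. Forward-looking agents need time $O(n^6)$. Myopic agents with the same cost constraint need time exponential in $n$.

The mechanism is the option to switch later. When $\eta$ is small, a superior action grows at a rate of order $1/\eta$. An inferior action decays at a rate of order at most $1/\sqrt\eta$, because its holders expect to leave it. Actions that will be useful later are therefore suppressed far less than under myopia. Growth rates that are convex in utility were studied, for a different purpose, in [8]. Part (ii) adapts the idea of the slow improvement paths in [2,14].

## 3.4 Continuous actions

***Theorem 4***

*Let $\chi=0$ and $w\in[0,1]$, and let the game have the analytic form (5). Assume that $\mu_0\{x:e\cdot\phi(x)=a\}=0$ for all $e\ne0$ and $a\in\mathbb R$.*

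*(i) $T<\infty$ if and only if the aggregate $m_t$ stays in a compact subset of the interior of $K$. In that case $\eta_t\to0$ and $\mu_t$ converges in total variation to a Nash equilibrium as $t\uparrow T$.*

*(ii) If $F$ is concave on $K$, then $T<\infty$ if and only if $F$ attains its maximum over $K$ at an interior point.*

In the concave case, the answer thus depends on neither the protocol, the budget nor the discount rate. For $w=0$, the estimate behind Theorem 3 bounds the time average of $|\nabla F|/\eta$. The Łojasiewicz inequality bounds the integral of its reciprocal. Both bounds can hold only on a finite interval.

## 3.5 Games without a potential

Let $\Omega$ be finite and $U$ be $C^1$. A state $\mu^*$ with support $S$ is a *regular ESS* [17] if $S$ is exactly the set of maximizers of $U(\cdot,\mu^*)$, and $y\cdot DU(\mu^*)y<0$ for all $y\neq0$ supported in $S$ with $\sum_iy_i=0$.

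***Theorem 5***

*Let $\chi=0$ and $\delta,\varepsilon>0$.*

*(i) Let $w=0$ and let $\mu^*$ be a regular ESS. There is $C>0$ such that, for $\mu_0$ close enough to $\mu^*$, we have $\mu_t\to\mu^*$ as $t\uparrow T$ and*

$$T+\sup_{t<T}|\mu_t-\mu^*|\le C|\mu_0-\mu^*|^{1/3}.$$

*(ii) Let $0<w\le1$. There are a reference measure $\kappa$ and a $3\times3$ matrix game with a fully supported regular ESS $\mu^*$ that is repelling: every solution starting near $\mu^*$, but not at it, leaves a fixed neighborhood of $\mu^*$.*

Part (i) rests on a variational structure that the HJB equation has when $\lambda=\mu$, which yields a Lyapunov function. When $\lambda\ne\mu$, the corresponding differential form need not be integrable, and orbits can spiral outward. The link between integrability and stability is due to Hofbauer and Sandholm [7]. Their results also show that myopic agents with $w=1$ converge globally in the game of part (ii).

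# 4. Application

Yoshioka [18] studies two potential games on $\Omega=[0,1]$, with uniform $\mu_0$ and $\kappa$:

$$U_1(x,\mu)=\int(x-y)^2\mu(\mathrm dy),\qquad U_2(x,\mu)=\Big(\frac1{\sqrt{m+\varepsilon'}}-2\Big)x .$$

Here $m=\int y\,\mu(\mathrm dy)$ and $0<\varepsilon'<1/4$.

The common-pool resource game $U_2$ has $\phi(x)=x$ and $F(m)=2\sqrt{m+\varepsilon'}-2m$. This function is concave, with interior maximizer $1/4-\varepsilon'$. By **Theorem 4**, at $\chi=0$ the multiplier vanishes in finite time under both protocols, and the population is then at a Nash equilibrium. The singularity met in the computations of [18] is therefore present in the equations themselves. For every $\chi>0$ the multiplier stays at or above $\underline\eta>0$. On a fixed spatial grid, **Theorem 1** bounds the replicator's total expenditure $\int E_t\,\mathrm dt$ uniformly in $\chi$ and $\delta$.

The game $U_1$ has $\phi(x)=(x,x^2)$ and $F=m_2-m_1^2$. This function is concave and has no critical point, so $T=\infty$. On a grid of $N$ actions, however, the unregularized replicator protocol arrives by time $O(N^{7/2}/\sqrt\varepsilon)$. For this game, finite-time arrival is caused by the discretization.

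# 5. Conclusion

In finite games with an analytic potential, an unregularized exploration budget makes forward-looking imitation reach a Nash equilibrium in finite time. The worst-case time for exact equilibrium is exponential at every discount rate. For approximate equilibrium under weak regularization, foresight can reduce an exponential waiting time to a polynomial one.

Several questions remain. The myopic lower bound in Theorem 3 uses $\chi>0$, and we do not prove a separation at $\chi=0$. Theorem 5(i) is local. We have also treated only quadratic exploration costs.

# Appendix

## A.1 Proofs

Unless specified otherwise, $c$ and $C$ denote positive constants that do not depend on time.

***Proof of Lemma 1***

***Step 1. HJB equation***

Put $u=U(\cdot,\mu)$, $s=1/\eta$ and $y=s\Phi$. Then (1) reads $y=su+H(y)/\delta$, where $H(y)(x)=\frac12\int(y(z)-y(x))_+^2\lambda(\mathrm dz)$. Since $H(y)$ is nonnegative and vanishes where $y$ is maximal, every solution satisfies $s\min u\le y\le s\max u$.

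The map $H$ is $C^1$ in $(y,\lambda)$. Its derivative in $y$ is

$$Qg(x)=\int(y(z)-y(x))_+(g(z)-g(x))\,\lambda(\mathrm dz).$$

Let $M=s\operatorname{osc}u/\delta$. For $y$ in the above order interval, the operator $M+Q/\delta$ is positive and has norm $M$. Hence $y\mapsto(My+su+H(y)/\delta)/(M+1)$ is an order-preserving contraction of that interval into itself. This gives a unique solution.

The Neumann series shows that $I-Q/\delta$ is invertible, with $(I-Q/\delta)^{-1}g\ge g/(M+1)$ for $g\ge0$. By the implicit function theorem, $y$ is $C^1$ in $(s,u,\lambda)$.

The value $h(x)$ is a nonincreasing function of $v(x)$ with Lipschitz constant $\operatorname{osc}v$. Together with the first identity in (4), this proves (6) and (7) for each $s>0$.

***Step 2. Cost constraint***

Differentiating $h=H(y)$ gives $\partial_sh=(I-Q/\delta)^{-1}Qu$. By (6), $Qu\ge0$. If $u$ is not constant on the support of $\lambda$, then $\int Qu\,\mathrm d\lambda>0$, and (7) shows that $\sigma\to\infty$ as $s\to\infty$. Also $\sigma\to0$ as $s\to0$. For admissible $\mu$, the function $\sigma^2/2+\chi s^{2+\xi}$ therefore increases from $0$ to $\infty$ with positive derivative. It equals $\varepsilon$ at a unique $s$, which is $C^1$ in $(u,\lambda)$.

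***Step 3. EGD***

The admissible states form an open subset of $\mathcal P$, on which the vector field $V$ of (3) is locally Lipschitz. Locally, $M\mu+V(\mu)$ is a nonnegative measure for large $M$. Picard iteration of

$$\mu_t=e^{-Mt}\mu_0+\int_0^te^{-M(t-t')}\big(M\mu_{t'}+V(\mu_{t'})\big)\,\mathrm dt'$$

gives local existence and uniqueness in $\mathcal P$, and shows that full support is preserved. A solution with an admissible limit at a finite time can be continued. If $\chi>0$, the rates are bounded because $\eta\ge\underline\eta$, so $T=\infty$. If the limit is not admissible, then $\chi=0$ and $\operatorname{sd}_\lambda U\to0$, so $\eta\to0$ by (7). □

***Proof of Theorem 1***

Norms $\|\cdot\|_a$ are taken in $L^a(\mu)$. Put

$$N=\|(\dot\mu/\mu)_-\|_2,\qquad\Delta(\mu)=\min_{a\in\mathbb R}\|U-a\|_{3/2}.$$

***Step 1. A substitute for the angle condition***

We claim that

$$N\Delta\le c_w\dot f.\tag{9}$$

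Let $w=0$, so that $N=\|v_-\|_2$. By (4), $U=\eta g(v)+\text{const}$, where

$$g(0)=0,\qquad g'(y)=1+\frac1\delta\int(v-y)_+\mathrm d\mu .$$

Put $b=g'(0)$. For $y\ge0$ we have $0\le g(y)\le by$. For $y\le0$, since $\int v\,\mathrm d\mu=0$, we have $\max\{b,|y|/\delta\}\le g'(y)\le b+|y|/\delta$. Hence, for $y\le 0$,

$$\max\Big\{b|y|,\frac{y^2}{2\delta}\Big\}\le|g(y)|\le b|y|+\frac{y^2}{2\delta}.$$

Let $A_\pm=\int v_\pm\,g(v)_\pm\,\mathrm d\mu$, so that $\dot f=\eta(A_++A_-)$. The bounds on $g$ give

$$A_-\ge bN^2,\qquad A_-\ge\frac{\|v_-\|_3^3}{2\delta},\qquad\|g(v)_+\|_2^2\le bA_+ .$$

Using $N\le\|v_-\|_3$, we obtain

$$N\|g(v)_-\|_{3/2}\le bN^2+\frac{N\|v_-\|_3^2}{2\delta}\le2A_-,\qquad N\|g(v)_+\|_{3/2}\le\sqrt{A_-A_+}.$$

The sum is at most $\frac52(A_++A_-)$, which proves (9).

Let $w>0$, and put $\ell=w\min_i\kappa_i$ and $D=\max v-v$. The exit rate of each action is at most $D$, so $N\le\|D\|_2$. Moreover, $\max U-U=\eta(D+h/\delta)$ and $\ell D^2/2\le h\le D^2/2$. Keeping only the jumps to one best action in (3) gives

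$$\dot f\ge\ell^2\eta\Big(\|D\|_2^2+\frac{\|D\|_3^3}{2\delta}\Big),\qquad\text{while}\qquad\Delta\le\eta\Big(\|D\|_2+\frac{\|D\|_3^2}{2\delta}\Big).$$

This proves (9) again.

***Step 2. Reduction to a smooth hypersurface***

Let $p=\min\{n,r+1\}$, $\rho(x)=\sum_{i=1}^px_i^4-1$ and $\Sigma=\{\rho=0\}\subset[-1,1]^p$. For a set $I$ of $p$ actions, define

$$P_I(x)=F\Big(\sum_{i\in I}x_i^4\phi(i)\Big),\qquad\theta_I(y)=\min\{|\nabla_\Sigma P_I(x)|:x\in\Sigma,\ P_I(x)=y\},$$

where $\nabla_\Sigma$ is the tangential gradient and $\min\emptyset=\infty$.

Fix $\mu$, put $u=\nabla F(m)\cdot\phi$, and choose $a$ with $\|u-a\|_{3/2}=\Delta(\mu)$. Minimize the linear function $\int|u-a|^{3/2}\mathrm d\nu$ over the polytope of all $\nu\in\mathcal P$ with aggregate $m$. A minimizing vertex $\nu$ is supported in a set $I$ of $p$ actions. At $x_i=\nu_i^{1/4}$ we have $P_I(x)=f(\mu)$ and

$$|\nabla_\Sigma P_I|\le|\nabla P_I-a\nabla\rho|\le4\Big(\sum_{i\in I}|x_i^3(u_i-a)|^{4/3}\Big)^{3/4}=4\|u-a\|_{L^{4/3}(\nu)}\le4\Delta(\mu).$$

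Consequently,

$$\frac1{\Delta(\mu)}\le\sum_{|I|=p}\frac4{\theta_I(f(\mu))}.\tag{10}$$

***Step 3. Integrability of $1/\theta_I$***

We drop the index $I$. The Łojasiewicz inequality [10] states that an analytic function satisfies $|P-P(x_0)|^\vartheta\le C|\nabla P|$ near any point $x_0$, for some $\vartheta\in(0,1)$. Apply it in charts of $\Sigma$. By compactness, each value $y_0$ has a neighborhood on which $\theta(y)\ge c|y-y_0|^\vartheta$ for some $\vartheta<1$. Thus $\int\mathrm dy/\theta<\infty$.

If $F$ has degree at most $k$, we show by the talweg method of [6] that

$$\int_{\mathbb R}\frac{\mathrm dy}{\theta(y)}\le8p(8k)^{p+1}.\tag{11}$$

Let $G(x,a)=|\nabla P-a\nabla\rho|^2$, a polynomial of degree at most $8k$. On $\Sigma$ we have $\min_aG=|\nabla_\Sigma P|^2$. For $\zeta\in\mathbb R^p$, consider the equations

$$\rho=0,\qquad\partial_aG=0,\qquad\nabla_xG-\alpha\nabla\rho-\beta\nabla P=\zeta\tag{12}$$

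in $(x,a,\alpha,\beta)\in\mathbb R^{p+3}$. The first two have independent differentials, because $\nabla\rho\ne0$ and $\partial_a^2G>0$ on $\Sigma$. By Sard's theorem, for almost every $\zeta$ all $p+2$ differentials are independent on the solution set, which is then a smooth curve $\mathcal C$.

For almost every $t\in[-1,1]$, the points of $\mathcal C$ with $x_i=t$ are nondegenerate solutions of $p+3$ polynomial equations. By Bézout's theorem there are at most $4(8k)^{p+1}$ of them. Integrating in $t$ and summing over $i$ gives $\int_{\mathcal C}|\mathrm dx|\le8p(8k)^{p+1}$.

Now let $y\in P(\Sigma)$ be a regular value of $P|_\Sigma$. A minimizer of $G-\zeta\cdot x$ subject to $\rho=0$ and $P=y$ satisfies (12) for some multipliers $\alpha,\beta$. At this point, $0<|\nabla_\Sigma P|^2\le\theta(y)^2+2\sum_i|\zeta_i|$. Since almost every $y$ is regular, the area formula for $P$ on $\mathcal C$ yields

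$$\int\frac{\mathrm dy}{\big(\theta(y)^2+2\sum_i|\zeta_i|\big)^{1/2}}\le\int_{\mathcal C\cap\{\nabla_\Sigma P\ne0\}}\frac{|\mathrm dP|}{|\nabla_\Sigma P|}\le\int_{\mathcal C}|\mathrm dx| .$$

Letting $\zeta\to0$ and using Fatou's lemma proves (11).

***Step 4. Length***

If $\dot f=0$ at some time, then $U$ is constant on $\Omega$ and the solution is stationary by uniqueness. Otherwise $\dot f>0$ throughout, and (9)–(10) give

$$\int_0^TN\,\mathrm dt\le4c_w\sum_{|I|=p}\int\frac{\mathrm dy}{\theta_I(y)} .$$

The growing actions are controlled by the shrinking ones:

$$\Big(\sum_i\frac{\dot\mu_i^2}{\mu_i}\Big)^{1/2}\le\sum_i\frac{|\dot\mu_i|}{\sqrt{\mu_i}}\le2\frac{\mathrm d}{\mathrm dt}\sum_i\sqrt{\mu_i}+2\sqrt n\,N .$$

Hence $\mathcal L\le2\sqrt n\,\big(1+\int_0^TN\,\mathrm dt\big)$. With Step 3, this proves the bounds in (i) and (ii). In particular, $\mu_t$ has a limit $\mu^*$.

***Step 5. The limit***

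Let $\lambda^*=w\kappa+(1-w)\mu^*$. We first show that $U(z,\mu^*)\le U(x,\mu^*)$ for $x\in\operatorname{supp}\mu^*$ and $z\in\operatorname{supp}\lambda^*$. This is clear if $\mu^*$ is not admissible. If it is admissible, then $T=\infty$, and $\dot f$ vanishes at $\mu^*$ by continuity and the boundedness of $f$. The claim then follows from (3) and (6). For $w>0$ it says that $\mu^*$ is a Nash equilibrium.

For $w=0$ it shows that $\operatorname{sd}_{\mu_t}U\to0$, so $\eta\sigma^2\to0$ by (7). By (4),

$$\eta v_j\ge U_j-\bar U-\eta\sigma^2/(2\delta).$$

If an action $j\notin\operatorname{supp}\mu^*$ had $U_j>\bar U$ at $\mu^*$, its mass would eventually increase. It could then not tend to zero. This proves (i).

***Step 6. Arrival time***

For $w=0$, the speed is $\sqrt{2\varepsilon E_t}$. Since $E_t\le1$, with equality when $\chi=0$, this gives (iii).

For $w>0$ and $\chi=0$, we have $|v_i|\le\sqrt{2\varepsilon/\ell}$. The exit rates are bounded, so $T<\infty$ forces $\mu^*$ to have full support. Conversely, if $\mu^*$ has full support, then $\mu_t\ge c\lambda_t$ for all $t$. Thus $\sum_iv_i\dot\mu_i=2\int h\,\mathrm d\mu\ge2c\varepsilon$. The speed is bounded below, and $T<\infty$ follows from $\mathcal L<\infty$. □

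***Proof of Theorem 2***

***Step 1. The game***

The actions are pairs $(b,j)$ with $1\le b\le d$ and $0\le j\le q$. For each block $b$, put

$$S_b=\sum_j\frac jq\,\mu_{bj},\quad S_b'=\sum_j\Big(1-\frac jq\Big)\mu_{bj},\quad X_b=\sum_{j\text{ odd}}\mu_{bj},\quad X_b'=\sum_{j\text{ even}}\mu_{bj}.$$

For $2\le b\le d$, let $\alpha_b=S_b'-X_{b-1}'$ and $\beta_b=S_b-X_{b-1}$. Let $\psi(i)=\lfloor i^2/4\rfloor$. This sequence vanishes exactly for $|i|\le1$, and its second difference is $1$ at odd $i$ and $0$ at even $i$. For $\tau>0$, define

$$\Pi=\frac12\sum_{b=2}^d(\alpha_b^2+\beta_b^2)+\frac12\sum_{b=1}^d\sum_{j,l}\psi(j-l)\mu_{bj}\mu_{bl},\qquad f=-\Pi-\tau S_1',\qquad U=\nabla f .$$

Since $\psi(i)=i^2/4-(1-(-1)^i)/8$, the potential depends only on the integrals of $1,j,j^2,(-1)^j$ over each block. On the simplex it is a quadratic form. So, up to a term common to all actions, $U$ is a symmetric matrix game.

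On $\{\Pi=0\}$, each block has mass $1/d$ and is carried by two adjacent actions, and $S_b=X_{b-1}$. Such a state is determined by $S_1\in[0,1/d]$, and every such value occurs. It satisfies $d\cdot X_b=\operatorname{dist}(q\,d\cdot S_b,2\mathbb Z)$, and hence

$$d\cdot X_d=\operatorname{dist}(q^d\,d\cdot S_1,\,2\mathbb Z).\tag{13}$$

***Step 2. Uniqueness of the equilibrium***

Set $\alpha_1=\tau$ and $\beta_1=\alpha_{d+1}=\beta_{d+1}=0$. Then $-U_{bj}$ equals $e_b(j)-\alpha_{b+1}$ for even $j$ and $e_b(j)-\beta_{b+1}$ for odd $j$, where

$$e_b(j)=\Big(1-\frac jq\Big)\alpha_b+\frac jq\,\beta_b+\sum_l\psi(j-l)\mu_{bl}.$$

At a Nash equilibrium, $-U\ge\nu:=2\Pi+\tau S_1'$, with equality on the support. Suppose $\nu>0$. We prove by downward induction that $\alpha_b=\beta_b=\nu_b:=(d+1-b)\nu$. This holds for $b=d+1$.

Assume it holds for $b+1$. Then $e_b\ge\nu_b>0$, with equality on the support $J$ of block $b$. The sequence $e_b$ is convex. If $j,l\in J$ and $l\ge j+2$, then $e_b$ is constant on $[j,l]$, although its second difference at $j+1$ is at least $\mu_{bj}>0$. So $J$ is contained in a pair of adjacent actions. The last sum in $e_b$ therefore vanishes on $J$, and also at the neighbors of $J$ when $J$ is a single point. There are three cases.

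- If $J\subset\{0\}$, then $\beta_b\ge\nu_b$. But $\beta_b\le0$, because $S_b=0$ or $b=1$.
- If $J=\{q\}$, then $\alpha_b\ge\beta_b=\nu_b$. But $\alpha_b\le0$ if $b\ge2$, and $\beta_1=0$.
- Otherwise the affine part of $e_b$ is constant and equal to $\nu_b$.

Only the last case is possible, which completes the induction. At $b=1$ we get $\beta_1=d\nu>0$, a contradiction. Hence $\nu=0$, and the only equilibrium is the zero of $\Pi$ with $S_1=1/d$.

***Step 3. Length***

By compactness, we can choose $\tau$ so small that (13) holds up to an error of $1/4$ on $\{\Pi\le2\tau\}$. Take the initial states with $f>-2\tau$, $d\cdot S_1<q^{-d}$ and $d\cdot X_d<1/4$. They form a neighborhood of the zero of $\Pi$ with $S_1=0$.

Along a path from this set on which $f$ does not decrease, we have $\Pi\le2\tau$. On the way to the equilibrium, $q^d\,d\cdot S_1$ reaches $1,2,\dots,q^d$ in this order, the last possibly in the limit. At these moments $d\cdot X_d$ is alternately at least $3/4$ and at most $1/4$. So $X_d$ has total variation at least $q^d/(2d)$. Since $2|\dot X_d|\le\sum|\dot\mu_{bj}|$, the length is at least $q^d/d$. □

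***Proof of Theorem 3***

***Step 1. An estimate valid in every game***

By (4), $v_+\ge(U-\bar U)_+/\eta-\varepsilon/\delta$. By Jensen's inequality and Lemma 1,

$$\tfrac12v_-^2\le h=\delta(\Phi-U)/\eta\le\delta\operatorname{osc}U/\eta .$$

The density $\mathrm d\mu_t/\mathrm d\mu_0=\exp\int_0^tv\,\mathrm dt'$ has mean one under $\mu_0$. Jensen's inequality therefore gives $\int_0^t\!\int v\,\mathrm d\mu_0\,\mathrm dt'\le0$. Combining these facts,

$$\int_0^t\frac{\Gamma}{\eta}\,\mathrm dt'\le\frac{\varepsilon t}\delta+\int_0^t\sqrt{\frac{2\delta\operatorname{osc}U}\eta}\,\mathrm dt',\qquad t<T.\tag{14}$$

***Step 2. Forward-looking agents***

Suppose the infimum in (i) is $\gamma'>\gamma$. For $0<t<\min\{T,t_\gamma\}$, let $A_t$ be the average of $1/\eta$ over $[0,t]$. By (14),

$$\gamma'A_t\le\frac\varepsilon\delta+\sqrt{2\delta A_t}\le\frac\varepsilon\delta+\frac{\gamma'A_t}2+\frac\delta{\gamma'} .$$

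Hence $A_t\le\varepsilon t_{\gamma'}<\varepsilon t_\gamma$.

If $T\le t_\gamma$, then $\max|v|\le1/\eta$ is integrable on $[0,T)$. So $\mu_t$ converges to a measure of full support. This limit has $\Gamma\ge\gamma'$ and is thus admissible, contrary to Lemma 1. Hence $T>t_\gamma$.

By (8) and (4),

$$\dot f\ge2\varepsilon\eta\big(1-(\underline\eta/\eta)^{2+\xi}\big)\ge2\varepsilon(\eta-\underline\eta).$$

The average of $\eta$ over $[0,t_\gamma]$ is at least $1/A_{t_\gamma}>1/(\varepsilon t_\gamma)$. Since $\underline\eta\le1/(2\varepsilon t_\gamma)$, we get $f(\mu_{t_\gamma})-f(\mu_0)>1$. But integration along segments and $0\le U\le1$ give $\operatorname{osc}f\le1$. This proves (i).

***Step 3. Myopic agents***

Let $n=2m$, and group the actions into levels $1,\dots,m$. Level 1 has $m+1$ identical actions, and each other level has one. The payoff between levels $i$ and $j$ is $\frac12+\frac{i+j}{4m}$ if $|i-j|\le1$, and zero otherwise.

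In the clock $s=\int\mathrm dt/\eta\le t/\underline\eta$, the level masses satisfy $\mathrm dy_j/\mathrm ds=y_j(U_j-\bar U)$. The mean utility is twice the potential, so $\bar U\ge1/8$ at all times.

For $i\ge2$, let $s_i$ be the first time at which $\max_{j\ge i}y_j=1/48$. Growth rates are at most one and $1/n\le1/(48e)$, so $s_2\ge1$. Before $s_i$, every level $j>i$ has $U_j\le3/48$ and decays at rate at least $1/16$. It then needs time at least $s_i/16$ to recover. Thus $s_{i+1}\ge\frac{17}{16}s_i$, and $s_m\ge(17/16)^{m-2}$.

Let $s\le s_m$ and $\vartheta=1/(160m)$. Let $l$ be the first level with $y_l\ge\vartheta$. Then $l<m$, and

$$U_{l+1}-U_l\ge\frac{y_l+y_{l+1}}{4m}-\vartheta,\qquad U_l\le\vartheta+y_l+y_{l+1}.$$

If $y_l+y_{l+1}\ge1/20$, the first inequality gives $\max U-U_l\ge\vartheta$. Otherwise the second does, because $\max U\ge1/8$. Hence $\max U-\bar U\ge\vartheta^2$, and $\Gamma\ge\vartheta^2/n>(20n)^{-3}$. □

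***Proof of Theorem 4***

The assumption on $\mu_0$ implies that $K$ has nonempty interior. For $t<T$, put $e=\nabla F(m_t)/|\nabla F(m_t)|$ and $s=|\nabla F(m_t)|/\eta_t$. As in Step 3 of the proof of Theorem 1, the Łojasiewicz inequality on $K$ and the monotonicity of $f$ give

$$\int_0^T\frac{\dot f}{|\nabla F(m_t)|}\,\mathrm dt<\infty .\tag{15}$$

If $w>0$, then $\int|e\cdot\phi-a|\,\mathrm d\lambda\ge w\int|e\cdot\phi-a|\,\mathrm d\kappa\ge c$, uniformly in $|e|=1$ and $a\in\mathbb R$. By (7), $c\le s\le C$ in this case, and so $\operatorname{osc}v\le C$.

***Step 1. Consequences of $T<\infty$***

If $w>0$, the rates are bounded, so $\mu_t$ converges to some $\mu_T\ge c\mu_0$. If $w=0$, then $\|\dot\mu\|_{\mathrm{TV}}\le\sqrt{2\varepsilon}$, so $\mu_t$ converges to some $\mu_T\ll\mu_0$. In either case no $\mu_t$ with $t\le T$ is carried by a set $\{e'\cdot\phi=a\}$ with $e'\neq0$. Hence the compact path $(m_t)_{t\le T}$ lies in the interior of $K$.

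By Lemma 1, $\eta_t\to0$ and $\mu_T$ is not admissible. This forces $\nabla F(m_T)=0$, so $\mu_T$ is a Nash equilibrium. If $F$ is concave, $m_T$ is an interior maximizer.

***Step 2. Sufficient conditions for $T<\infty$***

Suppose that $m_t$ stays at distance at least $\rho>0$ from $\partial K$. Alternatively, suppose that $F$ is concave with a maximizer $m^*$ at distance $\rho$ from $\partial K$, so that $e\cdot(m^*-m_t)\ge0$. In both cases $\max_xe\cdot(\phi(x)-m_t)\ge\rho$. By uniform continuity and full support, the set $\{e\cdot(\phi-m_t)\ge\rho/2\}$ has mass at least $c$ under both $\mu_0$ and $\kappa$.

If $w>0$, then (3), (6), the bounds on $s$ and Jensen's inequality give

$$\dot f\ge c|\nabla F|\int\big(e\cdot(\phi(z)-m_t)\big)_+^2\,\kappa(\mathrm dz)\ge c|\nabla F| .$$

So $T<\infty$ by (15).

If $w=0$, then $\Gamma\ge c|\nabla F|$ and $\operatorname{osc}U\le C|\nabla F|$. Thus (14) and Young's inequality give $\int_0^ts\,\mathrm dt'\le Ct$. By (8), $\dot f\ge2\varepsilon|\nabla F|/s$, so (15) gives $\int_0^ts^{-1}\mathrm dt'\le C$. The Cauchy–Schwarz inequality yields $t^2\le Ct$ for all $t<T$, and hence $T<\infty$. □

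***Proof of Theorem 5(i)***

***Step 1. Variational structure***

For a positive vector $\mu$ and a vector $j$, define

$$R=\frac18\sum_{i,l}\mu_i\mu_l\Big|\frac{j_i}{\mu_i}-\frac{j_l}{\mu_l}\Big|^3-\frac14\sum_i\frac{j_i^3}{\mu_i^2},\qquad\mathcal R(\mu,j)=\frac12\sum_i\frac{j_i^2}{\mu_i}+\frac R{3\delta}.$$

We evaluate these at $j=\dot\mu=v\mu$. Let $V,V'$ be independent copies of $v$ under $\mu$. From $2y_+^2=y^2+y|y|$ we get

$$h_i=\tfrac14(\sigma^2+v_i^2)-\tfrac14\mathbb E\big[(v_i-V)|v_i-V|\big]=\tfrac14\sigma^2-\tfrac13\partial_{j_i}R .$$

Thus (4) says that $U=\eta\,\partial_j\mathcal R+\text{const}$. Euler's identity gives $R=-\int vh\,\mathrm d\mu$, which is nonnegative because $h$ is a nonincreasing function of $v$. It also gives

$$j\cdot U=\eta Z,\qquad Z:=2\varepsilon+R/\delta\ge2\varepsilon .$$

Along the solution, $j$ is $C^1$ by Lemma 1, $\sum_i\dot j_i=0$, and $\frac{\mathrm d}{\mathrm dt}\mathcal R=\dot Z/3$. Therefore $\dot j\cdot U=\eta(\dot Z/3+B)$, where $B=-j\cdot\partial_\mu\mathcal R$. Differentiating $j\cdot U=\eta Z$ now gives

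$$\dot{\mathcal H}=Z^{-1/3}\big(j\cdot DU(\mu)j+\eta B\big),\qquad\mathcal H:=\eta Z^{2/3}.\tag{16}$$

To compute $B$, replace $\mu$ by $\mu(1+av)$ with $j$ fixed, and differentiate at $a=0$. The difference $v_i-v_l$ is replaced by $(v_i-v_l)/((1+av_i)(1+av_l))$. We find

$$B=\frac12\mathbb EV^3+\frac1{12\delta}\mathbb E\big[(V+V')|V-V'|^3\big]-\frac1{6\delta}\mathbb EV^4 .$$

If $v\le M$, then $\mathbb EV^3\le2\varepsilon M$ and $\mathbb E|V-V'|^3=8R+2\mathbb EV^3\le CZ$. Hence $B\le CZ$.

***Step 2. Decay near the ESS***

Let $z=\mu(\Omega\setminus S)$. The symbol $o(1)$ refers to $\mu\to\mu^*$.

On $S$ the masses are bounded below, so $|v_i|\le M$ there. Actions outside $S$ have lower utility, so $v\le M$ everywhere by (6). Moreover, $v_l<0$ for $l\notin S$. Otherwise (4) would give $U_i-U_l\le\eta(M+M^2/(2\delta))$ for $i\in S$. This is impossible, because $\eta=o(1)$ by (7).

We have $\sum_i|j_i|\le\sqrt{2\varepsilon}$ and $\sum_{l\notin S}|j_l|\le\sqrt{2\varepsilon z}$. The ESS condition therefore gives

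$$j\cdot DU(\mu)j\le-c\sum_{i\in S}\mu_iv_i^2+o(1).$$

Put

$$W=\mathcal H+\sum_{l\notin S}\mu_l^{1/3},\qquad\tau=\Big(\sum_{l\notin S}\mu_l|v_l|^3\Big)^{1/3}.$$

By (7), $\mathcal H=\eta^{1/3}(j\cdot U)^{2/3}\le C\operatorname{sd}_\mu U\le C|\mu-\mu^*|^{1/2}$. Hence (16) yields

$$\dot W\le-cZ^{-1/3}\sum_{i\in S}\mu_iv_i^2-\frac\tau3+o(1).$$

If $\tau\le1$, then $Z\le C$, and Hölder's inequality gives $\sum_{i\in S}\mu_iv_i^2\ge2\varepsilon-z^{1/3}$. If $\tau>1$, the second term is below $-1/3$. In both cases $\dot W\le-c$ near $\mu^*$.

***Step 3. Arrival***

Write $\mu-\mu^*=y+O(z)$, where $y$ is supported in $S$ and has zero sum. Let $\operatorname{osc}_SU$ be the oscillation of $U(\cdot,\mu)$ on $S$. The ESS condition gives

$$-C|y|\operatorname{osc}_SU\le y\cdot U(\mu)\le-c|y|^2+C|y|z+o(1)\,|y|\,|\mu-\mu^*| .$$

So $|\mu-\mu^*|\le C(\operatorname{osc}_SU+z)$ near $\mu^*$. By (7), $\operatorname{osc}_SU\le C\eta\le C\mathcal H$. Consequently,

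$$c|\mu-\mu^*|\le W\le C|\mu-\mu^*|^{1/3}.$$

Together with $\dot W\le-c$, this keeps the solution near $\mu^*$ and proves the stated bound. The speed is bounded, so $\mu_t$ has a limit at $T$. By Lemma 1, utility is constant on the support of this limit. Thus $z=\operatorname{osc}_SU=0$ there, and the limit is $\mu^*$. □

***Proof of Theorem 5(ii)***

***Step 1. Reduction to an integral***

Fix fully supported $\mu^*$ and $\kappa$ on three actions, and freeze $\lambda=w\kappa+(1-w)\mu^*$. Regard $v$ as a free vector modulo constants, and put

$$\mathcal E(v)=\sum_i\mu_i^*h_i(v),\qquad J=\nabla\mathcal E,\qquad\Psi=v-h/\delta,\qquad Z=J\cdot\Psi .$$

Then $J$ is the velocity (3) at $\mu^*$, and $Z\ge2\mathcal E$ by (6). Define

$$I=\oint\frac{J\cdot\mathrm d\Psi}{Z}$$

over the ellipse $\operatorname{sd}_\lambda v=\sqrt{2\varepsilon}$. We show that $I\ne0$ suffices.

Let $O$ be the rotation by $\pi/2$ of the plane $\sum_iy_i=0$. Consider the matrix game

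$$U(\mu)=(\pm O-\beta)(\mu-\mu^*).$$

For $\beta>0$, the state $\mu^*$ is a regular ESS, and it is the only state that is not admissible. Write $\mu=\mu^*+\varrho\,e(\vartheta)$ in polar coordinates. Since $\chi=0$, multiplying $U$ by a positive number leaves $v$ unchanged. By Lemma 1, the velocity therefore extends continuously to $\varrho=\beta=0$. There it equals $J$, evaluated for the utility $u=\pm Oe$.

Since $J\cdot u>0$, the angular component of this limiting velocity does not vanish, and

$$\frac{\mathrm d\log\varrho}{\mathrm d\vartheta}=\frac{J\cdot e}{J\cdot Oe}=-\frac{J\cdot\partial_\vartheta u}{J\cdot u}.$$

Modulo constants $u=\eta\Psi(v)$, and Lemma 1 makes this a $C^1$ diffeomorphism between the unit circle and the ellipse. As $\oint\mathrm d\log\eta=0$, one turn in forward time changes $\log\varrho$ by $I$ or $-I$, according to the sign in $U$. Choose the sign that gives $|I|$.

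By continuity, for small $\beta>0$ and $\varrho_0>0$, solutions in the disc $\varrho<\varrho_0$ satisfy

$$|\dot\vartheta|\ge c/\varrho_0,\qquad\log\varrho_t\ge\log\varrho_{t=0}-C+c\,|\vartheta_t-\vartheta_{t=0}| .$$

They cannot reach $\mu^*$ inside the disc, and they must leave it.

***Step 2. Choice of the measures***

For small $\zeta>0$, take $\mu_3^*=\kappa_3=\zeta^2$ and

$$\mu^*_{1,2}=(1-\zeta^2)\Big(\frac12\mp\frac w4\Big),\qquad\kappa_{1,2}=(1-\zeta^2)\Big(\frac12\pm\frac{1-w}4\Big).$$

Then $\lambda_1=\lambda_2=(1-\zeta^2)/2$. In the coordinates $v=(a,-a,b/\zeta)$, the ellipse is the circle $a^2+b^2=2\varepsilon/(1-\zeta^2)$, and

$$h_{1,2}=(1-\zeta^2)a_\mp^2+\tfrac12(b\mp\zeta a)_+^2,\qquad h_3=\frac{1-\zeta^2}{\zeta^2}\,g,\qquad g=\tfrac14\big[(b-\zeta a)_-^2+(b+\zeta a)_-^2\big].$$

The vector $J$ is Lipschitz in $v$, and $J\cdot v=2\mathcal E$ gives $v\cdot\mathrm dJ=\mathrm d\mathcal E$. Subtracting $2\oint\mathrm dZ/Z=0$ from $3I$, we obtain

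$$3I=-\oint\frac{\mathrm d\mathcal E+\Theta/\delta}Z,\qquad\Theta=J\cdot\mathrm dh-2h\cdot\mathrm dJ .\tag{17}$$

***Step 3. The limit $\zeta\to0$***

Modulo constants, the vector $h$ has the $(a,b)$-coordinates

$$h^a=\frac{h_1-h_2}2=-\frac{a|a|}2+O(\zeta),\qquad h^b=\zeta\Big(h_3-\frac{h_1+h_2}2\Big)=\frac{1-\zeta^2}\zeta\,g+O(\zeta).$$

They are paired with $\mathcal E_a=a+\frac w2|a|+O(\zeta)$ and with $\mathcal E_b$. These remainders are $O(\zeta)$ in the Lipschitz norm on bounded sets, and $\mathcal E_b$ is uniformly Lipschitz.

The leading terms of $\mathcal E_a\,\mathrm dh^a-2h^a\,\mathrm d\mathcal E_a$ cancel. Next, $\mathcal E_b\,\mathrm dg-2g\,\mathrm d\mathcal E_b=O(\zeta^2)$ in each of three regions:

- If $b\ge\zeta|a|$, then $g=0$.
- If $b\le-\zeta|a|$, then $g=(b^2+\zeta^2a^2)/2$ and $\mathcal E_b=(1-\zeta^2)b$.
- If $|b|\le\zeta|a|$, then $g=O(\zeta^2)$, while $\mathrm dg$ and $\mathcal E_b$ are $O(\zeta)$.

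Hence $\Theta=O(\zeta)$ uniformly on the circle.

Finally, $\mathcal E\to\frac12(a^2+b^2)+\frac w4a|a|$ in $C^1$ on bounded sets, and

$$Z=2\mathcal E-(\mathcal E_ah^a+\mathcal E_bh^b)/\delta\ \ge\ 2\mathcal E\ \ge\ c .$$

For $b>0$, $Z$ has a finite positive limit $Z_0$. For $b<0$, it tends to $+\infty$. Dominated convergence in (17) gives

$$3I\ \longrightarrow\ -\frac w2\int_{\{a^2+b^2=2\varepsilon,\ b>0\}}\frac{|a|\,\mathrm da}{Z_0}.$$

The coordinate $a$ is monotone on this semicircle, so the limit is nonzero for $w>0$. Thus $I\neq0$ for small $\zeta$. □
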